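# Device Memory and the Regret of Thresholding MAC: An Exponential Law and an Iterated-Logarithm Floor

Claude

*Autonomous unpublished manuscript*

***Abstract*—In thresholding medium access control (MAC), an access point learns which devices are busy enough to deserve a dedicated time-slot. Its regret has been analyzed for memoryless devices, although devices keep state between grants and piggyback it. This paper determines what $m$ states of device memory are worth. For an arrival probability $\mu$ below the threshold $\gamma$, let $r=\gamma(1-\mu)/(\mu(1-\gamma))$. If the memory follows a fixed rule between grants, the optimal coefficient of $\log T$ in the regret is $r^{-m}$, up to a factor polynomial in $m$. A leaky bucket reporting one bit attains this rate, whereas a queue length gains at most a factor linear in $m$. The converse rests on a comparison inequality for Markov chains that is uniform in time. If the beacon may change the rule, two states still force logarithmic regret, but three states give $(\gamma-\mu)\log^*T+O(1)$. Unlimited memory does no better.**

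## I. Introduction

### A. Background and Motivation

The reconfigurable MAC of Dalili Shoaei, Derakhshani and Le-Ngoc [1] splits each frame into a deterministic assignment (DA) regime and a random access (RA) regime. In its thresholding version, the access point (AP) tries to grant DA slots to exactly those devices whose arrival probability $\mu$ exceeds a threshold $\gamma$. The regret bound of [1] charges a device with $\mu<\gamma$ about $\log T/d(\mu,\gamma)$ wasted grants in $T$ frames, where $d$ is the Bernoulli divergence. This is the Lai–Robbins rate [2].

That bound concerns devices without a queue. In the protocol itself, each device has a finite queue and piggybacks one bit about it, and the AP updates its estimate for all frames since the previous contact. Thus, unlike a classical bandit arm, a device sees its own rewards while it is not played, and it can remember a little about them.

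This raises a question. *If a device can keep $m$ states between grants, how small can the regret be, and is a queue a good use of those states?*

### B. Scope of the Paper and Contributions

The paper makes three contributions.

First, we bound the information in one report. The state of any time-invariant $m$-state machine, read at any time, has Kullback–Leibler divergence at most $Cm^6r^m$ between the arrival probabilities $\mu$ and $\gamma$. The machine may be randomized, reducible or periodic. The base $r$ is sharp.

Second, we derive regret bounds with the same exponential rate. The upper bound uses one fixed device rule and requires no knowledge of $\mu$.

Third, we treat rules that change with the beacon. For three or more states, we find the optimal regret up to an additive constant. Table I summarizes the results.

**TABLE I: Fewest expected grants to a device with $\mu<\gamma$, as $T\to\infty$**

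| Device memory | Grants in $T$ frames |
|---|---|
| None (known, [2]) | $\log T/d(\mu,\gamma)$ |
| Queue length, $m$ states | at least of order $m^{-1}\log T$ |
| Best free-running register, $m$ large | between orders $m^{-6}r^{-m}\log T$ and $r^{-m}\log T$ |
| Beacon-driven, 2 states | $\Theta(\log T)$ |
| Beacon-driven, 3 or more states | $\log^*T+O(1)$ |

### C. Related Works

Thompson sampling attains the Lai–Robbins rate with multiple plays [3]. In [4], free side observations reduce the regret to a constant, whereas here every observation costs a grant. Works on memory-limited bandits, such as [5], restrict the memory of the learner. In this paper the learner is unrestricted and the memory belongs to the arms.

The closest work is the theory of finite-memory testing, surveyed in [6]. Hellman and Cover [7] showed that the steady-state likelihood ratios of an irreducible $m$-state machine span a factor of at most $r^{m-1}$. Its steady-state divergence is therefore at most $(m-1)\log r$. The perturbation bounds of [8] and the adversarial extension in [9] also concern limiting behavior. Finite sample sizes were considered in [10], [11], with error probability as the criterion. We know of no earlier divergence bound that is uniform in the reading time. The steady-state bound does not extend: the correct value is exponentially larger.

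For time-varying machines, Cover [12] introduced tests based on long runs, and Koplowitz [13] showed that three states are necessary and sufficient for vanishing error between two hypotheses. Our two-versus-three distinction is the regret counterpart of that result, and Algorithm 2 uses Cover's idea.

We borrow three further ideas. The bucket is a variant of the saturating counter of [7] and of Page's CUSUM [14]. Tree formulas were applied to finite-memory inference in [15]. The change of measure follows [2], [16].

### D. Structure

Sections II and III give the model and the problem. Sections IV and V treat the two kinds of register, and Section VI contains the regret analysis. Section VII evaluates the bounds on an example, and Section VIII concludes.

## II. System Model

### A. Network Model and Frame Structure

We use the thresholding bandit abstraction of [1]. In frame $t$, a device generates a packet ($X_t=1$) with unknown probability $\mu\in(0,1)$, independently across frames and devices. As in the regret analysis of [1], packets are not carried over to later frames. The threshold $\gamma\in(0,1)$ is the known value of a slot left to RA, so a grant in frame $t$ gains $X_t-\gamma$.

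We assume that there is no outage, that the AP learns only through DA, and that the limit on the DA length does not bind. The network regret is then a sum over devices, and slices may have different thresholds. It suffices to study one device.

### B. Device Operation

The device has a register with $m$ states. A *rule* is a pair $(K_0,K_1)$ of $m\times m$ stochastic matrices. In a frame without a grant, the register moves according to $K_{X_t}$. In a granted frame, the AP learns $X_t$ and the content of the register, and then sets the register to any state. A device with no packet sends only this report.

We distinguish two kinds of register.

- A **free-running** register has its rule chosen at the start and changed only at grants to that device.
- A **beacon-driven** register may have its rule changed by the AP in every frame.

The AP has unlimited memory, may randomize, and does not know the horizon $T$.

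## III. Problem Formulation

Let $N(T)$ be the number of grants in the first $T$ frames. The regret is

$$R_\mu(T)=\begin{cases}(\gamma-\mu)\,\mathbb E_\mu N(T),&\mu\le\gamma,\\ (\mu-\gamma)\,(T-\mathbb E_\mu N(T)),&\mu>\gamma.\end{cases}$$

A scheme is *uniformly good* if $R_z(T)=o(T^\varepsilon)$ for every $z\in(0,1)$ and $\varepsilon>0$. We seek the smallest regret among such schemes.

Logarithms are natural, and $r=r(\mu)=\frac{\gamma(1-\mu)}{\mu(1-\gamma)}$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence. Its Bernoulli case satisfies

$$d(x,y)\ge x\log(1/y)-\log2. \tag{1}$$

Let $Y_0=1$ and $Y_{i+1}=e^{Y_i}$. The iterated logarithm is $\log^*T=\min\{i:Y_i\ge T\}$.

## IV. Thresholding MAC with Free-Running Registers

### A. The Information in One Report

Under arrival probability $z$, the register is a Markov chain with matrix $P_z=zK_1+(1-z)K_0$. For $z>\mu$ we have, entrywise,

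$$\frac{1-z}{1-\mu}\,P_\mu\le P_z\le\frac z\mu\,P_\mu. \tag{2}$$

At $z=\gamma$, the ratio of the two constants is $r$. Applying (2) at each step gives a bound that deteriorates with the waiting time. The next theorem removes that dependence.

**Theorem 1.** *Let $P,P'$ be stochastic matrices on $m\ge2$ states with $aP\le P'\le bP$, where $0<a\le1\le b$, and put $r=b/a$. For every $k\ge0$ and all states $s,j$ with $p=P^k(s,j)>0$,*

$$\log\frac1{P'^k(s,j)}\le C_1m^5(\log m)\,r^m\log\frac{em}{p}. \tag{3}$$

*Consequently,*

$$\mathrm{KL}\big(P^k(s,\cdot)\,\|\,P'^k(s,\cdot)\big)\le C_2m^6r^m. \tag{4}$$

*The constants $C_1,C_2$ are absolute.*

*Proof.* See Appendix B. □

### B. A Leaky Bucket

Consider the following rule on $\{0,\dots,m-1\}$, where $m\ge2$. State $m-1$ is absorbing and is called the *flag*. From any other state $i$:

- after an arrival, the register moves to $i+1$ with probability $(1-\gamma)/2$;
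- after a frame with no arrival, it moves to $\max(i-1,0)$ with probability $\gamma$;
- otherwise it stays at $i$.

Put $\kappa=\lceil2^{m+2}/(\gamma(1-\gamma))\rceil$.

**Lemma 1.** *Run the bucket from state $0$ for $h\kappa$ frames, where $h\ge1$ is an integer. For $\mu<\gamma\le z$,*

$$\Pr\nolimits_z(\text{no flag})\le2^{-h},\qquad \Pr\nolimits_\mu(\text{flag})\le16h\,(\mu/\gamma)\,r^{2-m}.$$

*Proof.* See Appendix C. □

**Corollary 1.** *Fix $\mu<\gamma$. Let $I_m$ be the supremum of $\mathrm{KL}(P_\mu^k(s,\cdot)\|P_\gamma^k(s,\cdot))$ over all $m$-state rules, states $s$ and times $k$. Then $\log I_m=m\log r+O(\log m)$.*

*Proof.* The upper bound is (4). For large $m$, take $h=\lfloor r^{m-2}/32\rfloor$ in Lemma 1. Data processing and (1) give $I_m\ge(h/2-1)\log2$. □

### C. Scheduling with the Bucket

The useful waiting time depends on $\mu$, so the AP estimates it. Let $n$ be the number of grants so far, and let $\hat\mu_n$ be the average of the arrivals seen in them.

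**Algorithm 1** Bucket-based thresholding MAC

Set $W=0$ and grant frame 1. In each later frame $t$ that is not part of a running probe, take the first applicable step.

1. If $\hat\mu_n>\gamma$, grant the frame.
2. If $n(\gamma-\hat\mu_n)^2\ge2\log t$ or $2^W\ge t^2$, do not grant it.
3. Otherwise start a *probe*:
   - Set $h=\max\{1,\lfloor\min(n,\ r(\hat\mu_n)^{m-2}/64)\rfloor\}$, with $h=n$ if $\hat\mu_n=0$.
   - Grant frame $t$ and reset the bucket to $0$.
   - Skip $h\kappa$ frames, then grant one frame and read the flag.
   - Set $W\leftarrow W-1+h\,\mathbf 1\{\text{no flag}\}$.

The device rule never changes, and only the flag bit needs to be piggybacked.

## V. Thresholding MAC with Beacon-Driven Registers

### A. Two States

Theorem 1 needs a fixed rule. For two states, a bound survives without that assumption.

**Lemma 2.** *Two chains on two states start from the same law and use matrices $P_t$ and $P'_t$ at step $t$. Suppose $aP_t\le P'_t\le bP_t$, where $0<a\le1\le b$. Put $\nu=2b(1+\log(1/a))$. At every time, their laws satisfy*

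$$\mathrm{KL}(p_t\|p'_t)\le\log\frac{\nu+1}a+\nu\log2.$$

*Proof.* See Appendix D. □

### B. Three States

Divide time into epochs. Epoch $i\ge1$ consists of $J_i$ blocks of $\lambda_i$ frames, followed by one *checkpoint* frame, where

$$\lambda_i=\lceil(\log Y_i)^2\rceil,\qquad J_i=\lceil Y_i^3\gamma^{-\lambda_i}\rceil.$$

Its length $L_i=J_i\lambda_i+1$ satisfies $L_i>Y_i$ and $\log L_{i+1}=O(Y_i^2)$.

**Algorithm 2** Three-state thresholding MAC

*Device.* The states are *intact*, *broken* and *flag*, and the flag is absorbing. Each epoch starts in the state intact. A frame with no arrival turns intact into broken. After the last frame of a block has been processed, intact becomes flag and broken becomes intact.

*AP.*
1. At each checkpoint, grant the frame, read the flag and reset the register.
2. If the flag was raised at checkpoint $i$, grant every frame of epoch $i+1$ until the $n$ frames seen in that epoch have average arrival at most $\gamma-\sqrt{2\log L_{i+1}/n}$. During these grants, let the register evolve as usual.
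3. Make no other grants.

The flag is raised exactly when some block of the epoch has an arrival in every frame. The beacon needs only one bit, which marks the ends of blocks.

## VI. Regret Analysis

In this section, $O(1)$ terms may depend on $\mu$, $\gamma$, $m$ and the scheme, but not on $T$.

**Theorem 2.** *Consider free-running registers with $m\ge2$ states.*

*(a) There is an absolute constant $c>0$ such that every uniformly good scheme satisfies, for all $\mu<\gamma$,*

$$\liminf_{T\to\infty}\frac{R_\mu(T)}{\log T}\ge c\,(\gamma-\mu)\,m^{-6}r^{-m}.$$

*(b) Algorithm 1 is uniformly good and has bounded regret for $\mu>\gamma$. If $\mu<\gamma$ and $r^{m-2}\ge1024$, then*

$$R_\mu(T)\le6000\,(\gamma-\mu)\,r^{2-m}\log T+O(1).$$

*Proof.* We begin with a change of measure.

**Lemma 3.** *Let $\mu<\gamma<z$. Suppose that at every grant, given the past, the laws of the register under $\mu$ and $z$ have divergence at most $I$. Then every uniformly good scheme satisfies*

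$$\liminf_{T\to\infty}\frac{\mathbb E_\mu N(T)}{\log T}\ge\frac1{d(\mu,z)+I}.$$

*Proof.* Condition on the randomness of the AP and of all other devices. The earlier reports then determine the next grant time, the state in which the register was left, and the rules used in between. The arrival in the granted frame is independent of the register. By the chain rule, the divergence of the history up to frame $T$ is at most $(d(\mu,z)+I)\,\mathbb E_\mu N(T)$.

This divergence is at least $d(\mathbb E_\mu Z,\mathbb E_zZ)$ for every $[0,1]$-valued statistic $Z$ [16]. Take $Z=1-N(T)/T$. Uniform goodness gives $\mathbb E_\mu Z\to1$ and $\mathbb E_zZ\le T^{-1+o(1)}$. By (1), the divergence is at least $(1-o(1))\log T$. □

For part (a), combine Lemma 3 with (2) and (4), let $z\downarrow\gamma$, and use $d(\mu,\gamma)\le\log r\le r^m$.

For part (b), note that grants are decided before the arrivals they reveal. The observed arrivals are therefore i.i.d.

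*Case $\mu>\gamma$.* By Lemma 1, a probe multiplies $2^W$ by a factor whose conditional mean is at most $2^{-h}2^{h-1}+\frac12=1$. So $2^W$ is a nonnegative supermartingale, and it ever reaches $t^2$ with probability at most $t^{-2}$. By Hoeffding's inequality and a union bound over $n$, the other condition of step 2 denies frame $t$ with probability at most $t^{-3}$.

Each value of $n$ starts at most one probe. Hence probes skip at most $\kappa\sum_nn\Pr(\hat\mu_n\le\gamma)<\infty$ frames in expectation. The regret is bounded.

*Case $\mu<\gamma$.* Put $\varrho=r^{m-2}$. Call $n$ *regular* if

$$n\ge\varrho,\qquad0<\hat\mu_n\le\frac{\mu+\gamma}2,\qquad\frac\varrho2\le r(\hat\mu_n)^{m-2}\le2\varrho.$$

Let $V$ be the sum of all irregular $n$. Hoeffding's inequality gives $\mathbb EV<\infty$, so irregular values cause $O(1)$ grants in expectation.

A regular $n$ never triggers step 1. It starts a probe by frame $T$ only if $n<8\log T/(\gamma-\mu)^2$. Thus $\mathbb EN(T)=O(\log T)$, and the scheme is uniformly good.

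Now let $\varrho\ge1024$. A probe started at a regular $n$ has $\varrho/256\le h\le\varrho/32$. By Lemma 1, its flag is raised with probability at most $1/2$. The conditional mean increase of $W$ is therefore at least

$$h/2-1\ge h/4\ge\varrho/1024.$$

Any other probe lowers $W$ by at most 1.

Let $U$ count the regular probes started by frame $T$. Let $W^*$ be the score once all probes started by frame $T$ have ended. Then

$$\mathbb EW^*\ge(\varrho/1024)\,\mathbb EU-O(1).$$

The last of these probes starts with $W<2\log_2T$ and adds at most $\varrho+V$. Hence $\mathbb EW^*\le2\log_2T+O(1)$. It follows that

$$\mathbb EN(T)\le2\,\mathbb EU+O(1)\le4096\,\varrho^{-1}\log_2T+O(1).$$

Since $4096/\log2<6000$, part (b) follows. □

**Remark 1.** *Suppose the register is a queue length, counting arrivals since the last grant up to $m-1$. Its content is a function of the first $m-1$ interarrival times, each of which has divergence $d(\mu,z)/\mu$. Lemma 3 gives*

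$$\liminf_{T\to\infty}\frac{\mathbb E_\mu N(T)}{\log T}\ge\frac1{d(\mu,\gamma)\,(1+(m-1)/\mu)}.$$

*As a source of information, a queue is thus exponentially worse than a bucket with the same number of states.*

**Theorem 3.** *Consider beacon-driven registers.*

*(a) If $m=2$, every uniformly good scheme has $\liminf R_\mu(T)/\log T\ge c(\mu,\gamma)>0$ for $\mu<\gamma$.*

*(b) Algorithm 2 has bounded regret for $\mu>\gamma$. For $\mu<\gamma$, it has $R_\mu(T)\le(\gamma-\mu)\log^*T+O(1)$.*

*(c) Even if each grant reveals all past arrivals, every uniformly good scheme has $R_\mu(T)\ge(\gamma-\mu)\log^*T-O(1)$ for $\mu<\gamma$.*

*Proof.* Part (a) follows from (2) and Lemmas 2 and 3.

(b) Let $\mu>\gamma$. The flag is missed at checkpoint $i$ with probability at most $(1-\gamma^{\lambda_i})^{J_i}\le e^{-Y_i^3}$. By Hoeffding's inequality, the test in epoch $i+1$ stops with probability at most $L_{i+1}^{-3}$. The expected number of ungranted frames is therefore at most

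$$L_1+\sum_{i\ge1}\big(L_{i+1}e^{-Y_i^3}+L_{i+1}^{-2}\big).$$

This is finite because $\log L_{i+1}=O(Y_i^2)$ and $L_i>Y_i$.

Now let $\mu<\gamma$. Since $L_i>Y_i$, at most $\log^*T$ checkpoints occur by frame $T$. The flag is raised at checkpoint $i$ with probability at most

$$J_i\mu^{\lambda_i}\le2Y_i^3(\mu/\gamma)^{(\log Y_i)^2}.$$

The ensuing test continues past any $n\ge8\log L_{i+1}/(\gamma-\mu)^2$ with probability at most $e^{-n(\gamma-\mu)^2/2}$. It therefore uses $O(Y_i^2)$ grants in expectation. The series $\sum_iY_i^5(\mu/\gamma)^{(\log Y_i)^2}$ converges, so all tests together use $O(1)$ grants.

(c) Fix $z\in(\gamma,1)$, put $a=(1-z)/(1-\mu)$, and take an integer $D\ge4/a^2$. Let $E_n$ be the event that no grant is made in frames $n+1,\dots,D^n$.

This event is determined by $X_1,\dots,X_n$ and by auxiliary randomness whose law does not depend on the arrival probability. Hence $\Pr_z(E_n)\ge a^n\Pr_\mu(E_n)$, and

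$$R_z(D^n)\ge\tfrac12(z-\gamma)\,D^na^n\Pr\nolimits_\mu(E_n).$$

Since $R_z(T)=O(\sqrt T)$, we obtain $\Pr_\mu(E_n)=O(2^{-n})$.

Set $n_0=1$ and $n_{i+1}=D^{n_i}$. Under $\mu$, the expected number of intervals $(n_i,n_{i+1}]$ containing no grant is finite. The numbers $w_i=2n_i\log D$ satisfy

$$w_{i+1}=2(\log D)\,e^{w_i/2}\le e^{w_i}.$$

Thus $n_i\le w_i\le Y_{i+i_0}$ for a constant $i_0$. At least $\log^*T-O(1)$ of the intervals therefore lie in $[1,T]$. □

## VII. Illustrative Results

We evaluate the bounds at $\gamma=0.5$, $\mu=0.2$ and $m=11$, which corresponds to a queue of capacity 10. These values all occur in the simulations of [1]. Here $r=4$ and $\kappa=32768$.

**TABLE II: Information in one reading**

| Reading | Divergence in nats |
|---|---|
| One arrival | $0.193$ |
| Queue length, at any time | at most $9.64$ |
| Any irreducible machine in steady state | at most $13.87$ |
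| Bucket, $h=100$ | at least $68$ |
| Bucket, $h=20480$ | at least $7097$ |

The last two rows follow from Lemma 1 and (1). They need waits of about $3\times10^6$ and $7\times10^8$ frames. Algorithms 1 and 2 establish asymptotic limits, and their additive constants are large.

## VIII. Conclusion

The regret coefficient $1/d(\mu,\gamma)$ of thresholding MAC can be greatly reduced when devices have memory. With a free-running register, the optimal coefficient decays exponentially in the number of states, with the odds ratio $r$ as its base. With one timing bit in the beacon, three states reach the $\log^*T$ floor that also binds devices with unlimited memory. The polynomial factor in Theorem 2 and the case of a binding DA length remain open.

## Appendix

### A. A Brief Overview of Two Tools

For a stochastic matrix $Q$ and $\xi>0$, define the transition matrix at a geometric time,

$$G^Q_\xi=\frac\xi{1+\xi}\sum_{t\ge0}(1+\xi)^{-t}Q^t=\big(\mathrm{Id}+(\mathrm{Id}-Q)/\xi\big)^{-1}.$$

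Give each arc $u\to v$, $u\ne v$, the weight $Q(u,v)/\xi$. Consider spanning rooted forests whose arcs point toward the roots, each weighted by the product of its arc weights. The matrix-forest theorem [17] states that $G^Q_\xi(u,v)$ is the fraction of the total weight carried by forests in which $u$ has root $v$.

**Lemma 4.** *Let $Q,Q'$ be stochastic on $q$ states with $aQ\le Q'\le bQ$, where $0<a\le1\le b$ and $r=b/a$. For $\Lambda\ge1$, entrywise,*

$$G^{Q'}_{\Lambda\xi}\ge(\Lambda r)^{-(q-1)}\,G^Q_\xi.$$

*Proof.* Each arc weight changes by a factor in $[a/\Lambda,b]$. A forest has at most $q-1$ arcs, so its weight changes by a factor in $[(a/\Lambda)^{q-1},b^{q-1}]$. □

The second tool is Kneser's theorem [18]. If $\mathcal A$ is a nonempty subset of a finite abelian group and $\mathcal H$ is the stabilizer of the $h$-fold sumset $h\mathcal A$, then $|h\mathcal A|\ge h|\mathcal A+\mathcal H|-(h-1)|\mathcal H|$.

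**Lemma 5.** *Let $\mathcal A\subseteq\{1,\dots,n\}$ have $|\mathcal A|\ge n/M$, where $M$ is a positive integer, and let $g=\gcd\mathcal A$. Then $g\le M$. Every multiple $L\ge2Mn$ of $g$ is a sum of at most $2M+ML/n$ elements of $\mathcal A$, with repetition allowed.*

*Proof.* Since $|\mathcal A|\le n/g$, we have $g\le M$. Let $l=\max\mathcal A\ge n/M$. The image $\bar{\mathcal A}$ of $\mathcal A$ in $\mathcal Z=g\mathbb Z/l\mathbb Z$ has $|\mathcal A|$ elements, contains $0$, and generates $\mathcal Z$.

Let $\mathcal H$ be the stabilizer of the sumset $2M\bar{\mathcal A}$. If $\mathcal H\ne\mathcal Z$, then $|\bar{\mathcal A}+\mathcal H|\ge2|\mathcal H|$. Kneser's theorem then gives $|2M\bar{\mathcal A}|>M|\mathcal A|\ge n\ge|\mathcal Z|$, which is impossible. Hence $2M\bar{\mathcal A}=\mathcal Z$.

Some sum of $2M$ elements of $\mathcal A$ is therefore congruent to $L$ modulo $l$. This sum is at most $2Mn\le L$. Complete it with at most $L/l$ copies of $l$. □

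### B. Proof of Theorem 1

We construct a way for the $P'$-chain to reach $j$ at time exactly $k$. It moves quickly to a state $x$ that the $P$-chain visits often, waits by making loops, and then moves quickly to $j$.

All implied constants below are absolute. Put

$$\ell=\log(em/p),\qquad B=2mr^{m-1}\ell,\qquad M=8m^2,\qquad\Lambda=1000m^3(\ell+\log r).$$

Since $\ell+\log r\le\ell r$, we have $\Lambda=O(m^2B)$.

If $k<\max(22M^2B,\Lambda)$, use $P'^k\ge a^kP^k$. The left side of (3) is then at most $\ell+k\log r=O(m^5r^m\ell)$. From now on, assume $k\ge\max(22M^2B,\Lambda)$ and put $\xi=1/k$.

**Step 1: A frequently visited state.** Every path of $k$ steps visits some state at least $(k+1)/m$ times. So there is a state $x$ such that, with probability at least $p/m$, the $P$-chain from $s$ does this at $x$ and ends at $j$. In particular,

$$\sum_{t=0}^kP^t(s,x)P^{k-t}(x,j)\ge\frac{(k+1)p}{m^2}. \tag{5}$$

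Let $\varphi=\mathbb E_x(1+\xi)^{-\tau}$, where $\tau\le\infty$ is the first return time to $x$ under $P$. Define $\varphi'$ likewise under $P'$.

On the event above, the chain makes $v=\lceil(k+1)/m\rceil-1\ge k/(2m)$ returns within $k$ steps. The strong Markov property gives

$$\varphi^v\ge(1+\xi)^{-k}p/m\ge e^{-\ell}.$$

Hence $1-\varphi\le\ell/v\le2m\ell/k$. Now $G^P_\xi(x,x)=1/((k+1)(1-\varphi))$, and the same identity holds for $P'$. Applying Lemma 4 with the same $\xi$ on both sides yields

$$1-\varphi'\le B/k. \tag{6}$$

**Step 2: A state with dense returns under $P'$.** Put $n=\lfloor k/(22MB)\rfloor$ and $H=4nB\le k$. Then $n\ge M$ and $n\ge k/(44MB)$.

Start the $P'$-chain at $x$, and let $\tau_n\ge n$ be its $n$-th return time. By (6),

$$\mathbb E\big[1-(1+\xi)^{-\tau_n}\big]=1-\varphi'^{\,n}\le nB/k.$$

When $\tau_n>H$, the quantity in brackets is at least $H/(2k)$. Therefore $\Pr(\tau_n\le H)\ge1/2$.

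By pigeonhole, there is a state $y$ with the following property. With probability at least $1/(2m)$, we have $\tau_n\le H$ and $y$ is visited at least $n/m$ times during $[0,n-1]$. Using the strong Markov property at the first visit to $y$ for the second inequality,

$$\sum_{t<n}P'^t(x,y)\ge\frac n{2m^2},\qquad\sum_{t<n}P'^t(y,y)\ge\frac n{2m^2}. \tag{7}$$

The same property shows that the chain from $y$ hits $x$ within $H$ steps with probability at least $1/(2m)$. It then makes $n$ more visits to $x$ within $H$ further steps with probability at least $1/2$. Thus $\sum_{t\le2H}P'^t(y,x)\ge n/(4m)$, and this sum has at most $9nB$ terms.

We conclude that there are times $\sigma<n$ and $\sigma'\le8nB$ with

$$P'^\sigma(x,y)\ge\frac1{2m^2},\qquad P'^{\sigma'}(y,x)\ge\frac1{36mB}. \tag{8}$$

**Step 3: Loops of prescribed length.** Let

$$\mathcal A=\{1\le t<n:\ P'^t(y,y)\ge1/(4m^2)\}.$$

By (7), $|\mathcal A|\ge n/(4m^2)-1\ge n/M$. Put $g=\gcd\mathcal A\le M$.

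Let $L\in[k/2,k]$ be a multiple of $g$. Then $L'=L-g(\sigma+\sigma')$ is a multiple of $g$, and

$$L'\ge11MnB-9MnB\ge2Mn.$$

By Lemma 5, $L'$ is a sum of at most $2M+44M^2B$ elements of $\mathcal A$.

Make $g$ round trips $x\to y\to x$ as in (8), and insert loops of these lengths at $y$ during the first trip. This gives

$$\log\frac1{P'^L(x,x)}\le M\log(72m^3B)+(2M+44M^2B)\log(4m^2)=O(m^4B\log m). \tag{9}$$

**Step 4: Fast entry and exit with the correct residues.** Some residue class $t\equiv c\pmod g$ contributes at least $(k+1)p/(m^2M)$ to (5).

Adjoin to both chains a counter of time modulo $g$. This gives matrices $Q,Q'$ on at most $mM$ states, with $aQ\le Q'\le bQ$. Each time $t\le k$ has weight at least $1/(e(k+1))$ in $G^Q_\xi$, and each factor in (5) is at most 1. Hence both entries

$$G^Q_\xi\big((s,0),(x,c)\big)\quad\text{and}\quad G^Q_\xi\big((x,0),(j,k-c)\big)$$

are at least $e^{-\ell}/(mM)$. By Lemma 4, the same entries of $G^{Q'}_{\Lambda\xi}$ are at least

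$$\delta=(\Lambda r)^{-mM}e^{-\ell}/(mM).$$

Since $\Lambda\le k$, the times $t>k/4$ have total weight at most $(1+\Lambda/k)^{-k/4}\le2^{-\Lambda/4}$ in $G^{Q'}_{\Lambda\xi}$.

Put $w=\ell+\log r$. Then $\log(\Lambda r)\le(5+\log1000)w\le12w$, and so

$$\log(2/\delta)\le97m^3w\le(\Lambda/4)\log2.$$

Thus $2^{-\Lambda/4}\le\delta/2$, and the times $t\le k/4$ contribute at least $\delta/2$ to each entry. The weights sum to at most 1. Hence there are $\alpha,\beta\le k/4$, with $\alpha\equiv c$ and $\beta\equiv k-c\pmod g$, such that

$$P'^\alpha(s,x)\ge2^{-\Lambda/4},\qquad P'^\beta(x,j)\ge2^{-\Lambda/4}.$$

**Step 5: Concatenation.** The number $L=k-\alpha-\beta$ is a multiple of $g$ in $[k/2,k]$, and

$$P'^k(s,j)\ge P'^\alpha(s,x)\,P'^L(x,x)\,P'^\beta(x,j).$$

By (9), the left side of (3) is at most $\Lambda+O(m^4B\log m)$. This proves (3).

Finally, multiply (3) by $P^k(s,j)$ and sum over $j$. The entropy of $P^k(s,\cdot)$ is at most $\log m$, so the divergence is at most $C_1m^5(\log m)(1+2\log m)r^m$. This proves (4). □

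### C. Proof of Lemma 1

Under arrival probability $z$, the bucket moves up with probability $u=z(1-\gamma)/2$ and down with probability $v=(1-z)\gamma$.

For $z\ge\gamma$, we have $v\le2u$ and $u\ge\gamma(1-\gamma)/2$. The mean passage times $t_i$ from $i$ to $i+1$ satisfy $t_0=1/u$ and $t_i=(1+vt_{i-1})/u$. Hence $t_i\le(2^{i+1}-1)/u$. From any state, the mean time to reach the flag is at most $2^m/u\le\kappa/2$. Markov's inequality, applied to $h$ successive stretches of $\kappa$ frames, proves the first bound.

For $z=\mu$, we have $u/v=1/(2r)$. If the step into the flag is replaced by staying put, the measure $(2r)^{-i}$ on $\{0,\dots,m-2\}$ is invariant. This measure dominates the initial law, and absorption only removes mass. State $m-2$ therefore has probability at most $(2r)^{2-m}$ at all times.

The flag probability is at most $h\kappa u(2r)^{2-m}$. Substituting $\kappa\le2^{m+3}/(\gamma(1-\gamma))$ proves the second bound. □

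### D. Proof of Lemma 2

Rows sum to 1, so an entry $x$ of $P_t$ corresponds to an entry of $P'_t$ that is at least

$$f(x)=\max\{ax,\ 1-b(1-x)\}.$$

The function $f$ is nondecreasing, and we claim that $f(x)\ge x^\nu$.

- If $b(1-x)\le1/2$, then $f(x)\ge e^{-2b(1-x)}\ge x^{2b}\ge x^\nu$.
- Otherwise $x^{\nu-1}\le e^{-(\nu-1)/(2b)}\le a$, so $x^\nu\le ax$.

Put $\eta=a/(\nu+1)$. We show by induction that $p'_t\ge\eta p_t^\nu$ at both states. This holds initially.

Fix a target state. Let $x\ge y$ be the two entries of $P_t$ leading to it, and let $p$ be the current probability, in the first chain, of the state with entry $x$. Since $f(x)\ge f(y)$, the induction hypothesis shows that the next probability of the target in the second chain is at least

$$\begin{aligned}\eta p^\nu f(x)+(1-\eta p^\nu)f(y)&\ge\eta(px)^\nu+(1-\eta)ay\\&\ge\eta\big((px)^\nu+\nu y\big)\\&\ge\eta\big(px+(1-p)y\big)^\nu.\end{aligned}$$

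The second line uses $(1-\eta)a\ge\eta\nu$. The third uses that $u\mapsto u^\nu$ is $\nu$-Lipschitz on $[0,1]$. This completes the induction.

The entropy of $p_t$ is at most $\log2$, so $\mathrm{KL}(p_t\|p'_t)\le\log(1/\eta)+(\nu-1)\log2$. □
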